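# Storage capacity of a spiking neuron with trainable weights and delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many randomly labelled Poisson spike patterns can be stored by a tempotron, a neuron that filters its inputs linearly and fires if its potential ever exceeds a threshold. The number of synapses tends to infinity first, followed by the duration $K$ of the patterns. If each synapse has a trainable weight and a trainable delay in $[0,D]$, where $1\le D\le K$, the capacity per synapse is $\log_2(D\ln K)+2\log_2\ln(D\ln K)+O(1)$. Without delays, we identify the additive constant as well: the capacity is $\log_2\big(\frac{e\sqrt\pi}{2}\sqrt{\ln K}\,\ln\ln K\big)+o(1)$. The leading term of the second formula was predicted by Rubin, Monasson and Sompolinsky.

## 1. Introduction

A perceptron stores two random labels per weight [Co, Ga]. Its counterpart for temporal data is the tempotron [GS], which passes $N$ spike trains through a linear filter and classifies them by the maximum over time of a weighted sum. The neuron is free to choose when it fires, so its solution set is not convex and the classical theory does not apply. Spiking networks are also often trained by adjusting synaptic delays [HKM], which adds a second source of non-convexity. Three questions arise.

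- Is the number of random patterns stored per synapse bounded as $N$ grows?
- How much capacity do trainable delays add?
- What replaces Cover's constant $2$ when only the weights are trained?

We answer these questions for long patterns. Let $K$ be the duration of a pattern, measured in the time scale of the neuron. With delays in $[0,D]$, $1\le D\le K$, the capacity per synapse is
$$\log_2(D\ln K)+2\log_2\ln(D\ln K)+O(1). \tag{1.1}$$
Without delays it is
$$\log_2\Big(\frac{e\sqrt\pi}{2}\sqrt{\ln K}\,\ln\ln K\Big)+o(1). \tag{1.2}$$
Delays of bounded range therefore asymptotically double the capacity. Delays as long as the pattern raise it from order $\ln\ln K$ to order $\ln K$. Our working assumptions are the following.

- The inputs are stationary Poisson trains of arbitrary rate, observed through a window of length $K$. We do not model the transient at stimulus onset.
- The weights and the threshold are unrestricted. In particular, we do not assume that the trained potential is approximately Gaussian.
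- The limit $N\to\infty$ is taken before $K\to\infty$.

The closest earlier work is that of Rubin, Monasson and Sompolinsky [RMS]. From extreme value heuristics and a replica computation, they predicted the capacity $\ln\ln K/(2\ln2)$ without delays, and they fitted an additive constant to finite-$K$ computations. They also predicted the size of the solution clusters that appear in our proof. Formula (1.2) confirms their leading term and shows that the correction diverges. A replica analysis for discrete weights is given in [BBZ]. For programmable delays, Maass and Schmitt [MS] proved a VC dimension of order $N\log N$ in a related model. By (1.1), no factor $\log N$ appears for random patterns in our setting. We know of no earlier formula, even a heuristic one, for the tempotron with trainable delays.

After introducing the model in Section 2, we work with Gaussian inputs. Section 3 studies the maximal potential, and Section 4 bounds the number of realisable labellings. Section 5 constructs solutions. To reach the constant in (1.2), it counts the cells of a local hyperplane arrangement instead of measuring the volume of the solution set. Section 6 transfers both bounds to Poisson inputs and contains the main theorem.

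## 2. The learning setup

### 2.1 The input-output map of the neuron

Fix a continuous kernel $u$ that vanishes on $(-\infty,0]$ and is positive and $C^2$ on $(0,\infty)$, with $|u|+|u'|+|u''|\le Ce^{-ct}$ there. Choose units so that $\int u^2=\int u'^2=1$. For the usual kernel $e^{-t/\tau_m}-e^{-t/\tau_s}$, the unit of time is $\sqrt{\tau_m\tau_s}$, as in [RMS].

For each pattern $\mu\le P$ and synapse $i\le N$, let $\Pi_{\mu i}$ be an independent Poisson process on $\mathbb R$ of rate $\lambda>0$, and put
$$W_{\mu i}(ds)=\lambda^{-1/2}\big(\Pi_{\mu i}(ds)-\lambda\,ds\big),\qquad x_{\mu i}(t)=\int u(t-s)\,W_{\mu i}(ds).$$
The centring and normalisation only shift the threshold and rescale the weights. We speak of *Gaussian inputs* when the $W_{\mu i}$ are independent white noises instead. In both cases $x_{\mu i}$ has covariance $\Gamma(t)=\int u(s)u(s+t)\,ds$, and
$$0<\Gamma(t)\le Ce^{-c|t|},\qquad \Gamma''(0)=-1,\qquad |\Gamma'|,|\Gamma''|\le1,\qquad 1-\Gamma(t)\asymp\min(1,t^2).$$

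A *parameter* is a pair $z=(w,d)\in\mathbb R^N\times[0,D]^N$. It is a *unit* parameter if $|w|=1$. The potential and its maximum are
$$U_\mu(z)(t)=\sum_iw_i\,x_{\mu i}(t-d_i),\qquad M_\mu(z)=\max_{[0,K]}U_\mu(z).$$
When all delays vanish we write $w$ for $z$.

### 2.2 Capacity

Let $P=\lfloor\alpha N\rfloor$, and let the labels $y_\mu\in\{-1,1\}$ be uniform and independent of everything else. The sample is *stored* if there are $z$ and $\vartheta\in\mathbb R$ with $y_\mu(M_\mu(z)-\vartheta)>0$ for all $\mu$. For Poisson inputs, define
$$\alpha_-=\sup\{\alpha:\ \mathbb P(\text{stored})\to1\},\qquad \alpha_+=\inf\{\alpha:\ \mathbb P(\text{stored})\to0\},$$
where the limits are as $N\to\infty$.

**Notation 2.1.** Let $G$ be a centred stationary Gaussian process with covariance $\Gamma$. Let $F$ and $\theta$ be the distribution function and the median of $\max_{[0,K]}G$. The *margin* of a pattern is $m_\mu(z)=y_\mu(M_\mu(z)-\theta)$. We put
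$$b=\sqrt{2\ln K},\qquad \rho=\frac{\ln 2}{2},\qquad \kappa=\frac{\alpha^{-5/4}}{b},\qquad r_1=\frac{\ln b}{b},$$
and always assume $\ln b\le\alpha<b^2$. The norm $|\cdot|$ is Euclidean, $\|\cdot\|$ is the supremum norm on $[0,K]$, and $\xi$ is an independent standard normal variable.

Constants $c,C$ depend only on $u$, whereas $c_K,C_K$ may depend on anything except $N$. The symbol $o(1)$ refers to $K\to\infty$, and "with high probability" refers to $N\to\infty$. All statements are meant for $K$ large and then $N$ large.

We use standard concentration and Gaussian inequalities [BLM, LT], as well as the Sobolev inequality
$$\|f\|^4\le C\int_0^K(f^4+f'^4). \tag{2.1}$$
By Rice's formula [LLR], a centred stationary Gaussian process $Y$ with $\operatorname{Var}Y(0)=s^2$ and $\operatorname{Var}Y'(0)=s_1^2$ satisfies
$$\mathbb P\big(\max_{[0,K]}Y\ge x\big)\le(1+Ks_1/s)\,e^{-x^2/(2s^2)},\qquad x\ge0. \tag{2.2}$$

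## 3. A study of the maximal potential

In Sections 3 to 5 the inputs are Gaussian unless stated otherwise. For a unit parameter, $U_\mu(z)$ then has the law of $G$.

### 3.1 Smoothing by the Gaussian potential

**Lemma 3.1.** *We have $\theta=b+O(1/b)$, the function $\ln F$ is concave, and $cb\le F'\le Cb$ on $[\theta-1/b,\theta+1/b]$. Moreover, $F'(x)=(1+o(1))\rho b$ whenever $|x-\theta|=o(1/b)$.*

*Proof.* By [LLR, Theorem 8.2.7], $b(\max G-b)+\ln2\pi$ converges to the Gumbel law. This locates $\theta$ and gives $\ln F(\theta+x/b)\to-(\ln2)e^{-x}$. Concavity follows from the log-concavity of Gaussian measures. When concave functions converge to a smooth limit, their one-sided derivatives converge locally uniformly. ∎

A few large weights will later add an arbitrary background to the potential. The Gaussian part turns the binary loss into a Lipschitz function of this background. For a read-out at a single time, this smoothing is used in [BBNR]. We need it for the maximum, with a sharp constant. The bound (3.1) below follows [Na, CCK].

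**Lemma 3.2.** *For every continuous $a:[0,K]\to\mathbb R$, there is a $b$-Lipschitz distribution function $F_a$ such that, uniformly in $a$,*
$$\sup_x\big|\mathbb P(\max(a+G)\le x)-F_a(x)\big|\le b^{-3},\qquad F_a'\le b\big(\tfrac12-(1-\ln2)F_a+o(1)\big).$$

*Proof.* Cut $[0,K]$ into $n=\lceil Kb^8\rceil$ equal cells with left endpoints $t_k$, and let $a_k$ be the maximum of $a$ on cell $k$. By Borell's inequality, the grid maximum $\max_k(a_k+G(t_k))$ is within $b^{-6}$ of $\max(a+G)$, except with probability $1/K$.

For a set $I$ of grid points, let $T_I(x)=\mathbb P(\max_{k\in I}(a_k+G(t_k))>x)$. Writing $\varphi$ for the normal density, we have
$$-T_I'(x)=\sum_{k\in I}\varphi(x-a_k)\,q_k(x),$$
where $q_k(x)$ is the probability that the other variables are at most $x$, given that the $k$-th equals $x$. Since correlations are at most one, $q_k$ is non-decreasing. Also, $\varphi(y)\le(s+1)\int_y^\infty\varphi$ for $y\le s$ and $s\ge0$. Hence
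$$-T_I'\le(s+1)T_I+|I|\varphi(s)\qquad\text{for all }s\ge0. \tag{3.1}$$

Group the grid into consecutive blocks of duration about $b^3$. Consider sets of grid points that are pairwise separated by a block. By the normal comparison lemma [LLR, Theorem 4.2.1], the probability that all their maxima are at most $x$ factorises, up to an error $Cn^2e^{-cb^3}\le1/K$.

Choose $x_0$ so that the sum of $T_I(x_0)$ over the blocks equals $b$. Some residue class of blocks modulo $\lceil b^5\rceil$ contributes at most $b^{-4}$ to this sum. Delete it. What remains consists of separated segments $I_j$ with $|I_j|\le Cb^{16}$. Define $F_a=\prod_j(1-T_{I_j})$.

For $x\ge x_0$, the function $F_a$ is within $b^{-4}+1/K$ of the distribution function of the grid maximum. The latter is at most $e^{-b/2}+1/K$ at $x_0$, as one sees by keeping only the even or only the odd blocks. So the two functions differ by at most $2b^{-4}$ everywhere.

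Now differentiate the product, and put $\epsilon=b^{-1/2}$. For the segments with $T_{I_j}\le\epsilon$, use (3.1) with $s=\sqrt{2\ln n}=(1+o(1))b$. Since $\sum_jT_{I_j}\le\ln(1/F_a)$, they contribute at most
$$\frac{(s+1)F_a\ln(1/F_a)+1}{1-\epsilon}.$$
If there are $k$ other segments, (3.1) with $s=\sqrt{2\ln|I_j|}$ bounds their contribution by $C\sqrt{\ln b}\;k(1-\epsilon)^{k-1}=o(b)$. The tangent inequality $p\ln(1/p)\le\frac12-(1-\ln2)p$ gives the bound on $F_a'$. In particular $F_a$ is $b$-Lipschitz, so the discretisation costs at most $b^{-5}+1/K$. ∎

### 3.2 Two neurons reading the same pattern

For unit parameters $z,z'$, put $e_i=d_i-d_i'$. The cross-covariance of the two potentials is
$$Q(\tau)=\sum_iw_iw_i'\,\Gamma(\tau-e_i).$$
Let $q=\max|Q|$ and $\Delta(z,z')=\sqrt{2-2q}$. For $D=0$ this is $\min|w\pm w'|$. A *ramp* is a $\kappa^{-1}$-Lipschitz map $\chi:\mathbb R\to[0,1]$ that is constant below $\theta-1/b$.

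**Lemma 3.3.** *Let $A$ and $A'$ each be a product of at most two factors $\chi(M(z))$, with ramps $\chi$ and unit parameters $z$. If $\Delta(z,z')\ge r_1$ for every $z$ in $A$ and $z'$ in $A'$, then $|\operatorname{Cov}(A,A')|\le b^{-1000}$.*

*Proof.* By approximation we may use a finite time grid and smooth ramps. Multiply the cross-covariances between the two groups by $s\in[0,1]$. The Gaussian interpolation formula bounds $|\frac{d}{ds}\mathbb E_s AA'|$ by a sum of at most four terms
$$\kappa^{-2}\,\mathbb E_s\big[|Q(t-t')|\,;\ M(z),M(z')\ge\theta-1/b\big],$$
where $t,t'$ are the times of the two maxima.

Cut $[0,K]$ into cells of length at most $1/b$. On a pair of cells, the process $U(z)(t)+U(z')(t')$ has variance at most $4-r_1^2$ and expected supremum at most $2/b$. By Borell's inequality, it reaches $2\theta-2/b$ with probability at most $CK^{-1}e^{-b^2r_1^2/8}$. The sum of $\sup|Q|$ over all pairs of cells is at most $CKb^2$, because $\sum|w_iw_i'|\le1$. The covariance is therefore at most $C\kappa^{-2}b^2e^{-(\ln b)^2/8}$ in modulus. Since $\kappa\ge b^{-4}$, the claim follows. ∎

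The next proof uses the subadditivity of Gaussian rotation sensitivity [KO], with an angle that depends on the frequency.

**Lemma 3.4.** *For unit parameters, $\mathbb P(M(z)\ge\theta>M(z'))\ge c\min(1,b\Delta(z,z'))$.*

*Proof.* Say that two processes disagree if their maxima lie on opposite sides of $\theta$. The probability to be bounded is half the probability that $U(z)$ and $U(z')$ disagree. We may assume $\Delta>0$.

Let $S$ be the spectral measure of $\Gamma$, so that $\int(1+\omega^2)\,dS=2$. Even functions of $\omega$ act on $G$ as Fourier multipliers. With $\tilde G$ an independent copy of $G$, let $\pi[\Psi]$ be the probability that $G$ and $(\cos\Psi)G+(\sin\Psi)\tilde G$ disagree. For integers $k\ge1$ we have $\pi[k\Psi]\le k\pi[\Psi]$, by rotating in $k$ equal steps. For $0\le k\le1$ and $0\le\Psi\le\pi/2$ we have $\pi[k\Psi]\le\pi[\Psi]$, by the Wiener chaos expansion.

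Put $h(\omega)=\sum_jw_jw_j'\exp(\mathrm i\omega e_j)$ and $\Phi=\arccos|h|^2$. Two copies of $U(z')$ that are conditionally independent given the whole path of $U(z)$ have cross-spectrum $|h|^2dS$. Hence $U(z)$ and $U(z')$ disagree with probability at least $\pi[\Phi]/2$.

We have $\Phi^2\asymp1-|h|^2$ and $\int|h|^2dS=\sum_jw_jw_j'Q(e_j)\le q$. Thus $\int\Phi^2dS\ge c\Delta^2$. For an upper bound, note that $|h|$ is unchanged by a common shift of the $e_j$ or by a change of sign of $w'$. So we may assume $Q(0)=q$. Comparing term by term gives
$$1-|h|^2\le\sum_j\big(w_j^2+w_j'^2-2w_jw_j'\cos\omega e_j\big)\le C(1+\omega^2)\sum_j\big(w_j^2+w_j'^2-2w_jw_j'\Gamma(e_j)\big),$$
and the last sum is $\Delta^2$.

Take $k=\lceil1/(b\Delta)\rceil$ if $b\Delta\le1$, and $k=1/(b\Delta)$ otherwise. It suffices to prove $\pi[\Psi]\ge c$ for $\Psi=k\Phi$. We know that $\int\Psi^2dS\ge c/b^2$ and $\Psi^2\le C(1+\omega^2)/b^2$. A fixed bounded set of frequencies therefore carries half of this lower bound, and so $\int\sin^2\Psi\,dS\ge c/b^2$.

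The process $Y=(2-\cos\Psi)G$ has variance in $[1,1+C/b^2]$, and its derivative has variance at most $9$. By (2.2) and Lemma 3.1, for a large constant $C_1$ the event
$$\theta-1/b\le\max G<\theta,\qquad\max Y\le\theta+C_1/b$$
has probability at least $c$. On this event, $(\cos\Psi)G=2G-Y$ is at least $\theta-(C_1+2)/b$ at the time when $G$ is maximal. The independent term $(\sin\Psi)\tilde G$ closes this gap with probability at least $c$. ∎

## 4. Counting the labellings

Fix continuous backgrounds $a_1,\dots,a_P$. Call $y\in\{-1,1\}^P$ *admissible* if $|\sum y_\mu|\le N$ and some unit parameter $z$ satisfies $y_\mu\max(a_\mu+U_\mu(z))\ge-\kappa$ for all $\mu$.

We use Gordon's theorem [Go] in the following form. Let $X_{ij}$ and $X'_{ij}$ be continuous Gaussian processes on a product of compact sets, with equal means. Suppose that $\operatorname{Cov}(X_{ij},X_{lk})\ge\operatorname{Cov}(X'_{ij},X'_{lk})$, with equality when $i=l$. Then $\min_i\max_jX_{ij}$ stochastically dominates $\min_i\max_jX'_{ij}$. The use of exponential moments of this comparison for capacity bounds is due to Stojnic [St].

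**Proposition 4.1.** *Uniformly in the backgrounds, the expected number of admissible labellings is at most $\Xi^N$, where*
$$\Xi=(1+o(1))\,e\sqrt{2\pi}\,\rho\alpha b\quad\text{if }D=0,\qquad\Xi=CD\alpha^2b^2\quad\text{if }1\le D\le K.$$

*Proof.* **Comparison.** Let $\mathcal Z$ be a compact set of unit parameters. Let $H$ be an independent, continuous, centred Gaussian process on $\mathcal Z$, with constant variance $s^2$, such that
$$\tfrac12\mathbb E\big(H(z)-H(z')\big)^2\ge\sup_\tau|Q(\tau)-\Gamma(\tau)|. \tag{4.1}$$
Fix $y$. The index $i$ consists of $z\in\mathcal Z$ and a time $t_\mu$ for each positive pattern. The index $j$ consists of a time $t_\mu$ for each negative pattern and a vector $k\in[0,\infty)^P$ with $|k|\le1$. With independent copies $G_\mu$ of $G$, put
$$X_{ij}=\sum_\mu k_\mu\big[-\kappa-y_\mu(a_\mu+U_\mu(z))(t_\mu)\big]+s\xi,$$
$$X'_{ij}=\sum_\mu k_\mu\big[-\kappa-y_\mu(a_\mu+G_\mu)(t_\mu)\big]-H(z).$$
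The difference of their covariances is
$$\sum_\mu k_\mu k_\mu'(Q-\Gamma)(t_\mu-t_\mu')+\tfrac12\mathbb E\big(H(z)-H(z')\big)^2.$$
It is non-negative, and it vanishes when $z=z'$.

If some $z\in\mathcal Z$ satisfies all the constraints, then $\min\max X=s\xi$. On the other hand, $\min\max X'=|Y|-\max H$, where $Y_\mu=(-\kappa-y_\mu\max(a_\mu+G_\mu))_+$. For every $\beta>0$, the probability that such a $z$ exists is therefore at most
$$e^{-\beta^2s^2/2}\,\mathbb Ee^{\beta\max H}\cdot\mathbb Ee^{-\beta|Y|}. \tag{4.2}$$

**The sum over labels.** Put $p_\mu=F_{a_\mu}(0)$ and $\rho_\mu=\frac12-(1-\ln2)p_\mu+o(1)$. By Lemma 3.2, $F_{a_\mu}'(x)\le b(\rho_\mu+b|x|)$. Since $b\kappa+b^{-3}=o(1/\alpha)$, we obtain for $y_\mu=-1$ and $\sigma>0$
$$\mathbb Ee^{-Y_\mu^2/\sigma^2}\le p_\mu+o(1/\alpha)+\tfrac{\sqrt\pi}{2}\rho_\mu b\sigma+Cb^2\sigma^2.$$
For $y_\mu=1$ the same holds with the leading $p_\mu$ replaced by $1-p_\mu$.

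Let $\bar p,\bar\rho$ be the averages over $\mu$. Put $B=\sqrt\pi\,\bar\rho\alpha b$ and $\tau=-\alpha^{-2/3}\operatorname{sign}(1-2\bar p)$. Note that $\bar\rho\asymp1$. If $|\sum y_\mu|\le N$, then $1\le\exp(|\tau|N+\tau\sum y_\mu)$. Inserting this weight and summing over each $y_\mu$ separately gives
$$\sum_{|\sum y_\mu|\le N}\mathbb Ee^{-|Y|^2/\sigma^2}\le\exp\Big(N\big[o(1)-\alpha^{1/3}|1-2\bar p|+B\sigma+CB^2\sigma^2/\alpha\big]\Big).$$

Now use the identity $e^{-\beta x}=\mathbb E\exp(-\beta^2x^2/(2\xi^2))$, valid for $x\ge0$, with $\beta=B\sqrt{2N}$. This amounts to taking $\sigma=|\xi|/(B\sqrt N)$. Since $\mathbb E\exp(\sqrt N|\xi|+C\xi^2/\alpha)\le e^{(1/2+o(1))N}$, we get
$$\sum_{|\sum y_\mu|\le N}\mathbb Ee^{-\beta|Y|}\le\exp\Big(N\big[\tfrac12+o(1)-\alpha^{1/3}|1-2\bar p|\big]\Big). \tag{4.3}$$

**No delays.** On the whole sphere, (4.1) holds for $H(w)=\langle g,w\rangle$, with $g$ standard Gaussian. Use $\beta|g|\le\beta^2/(2t)+t|g|^2/2$ with $t=\beta^2/(\beta^2+N)$. This gives
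$$e^{-\beta^2/2}\,\mathbb Ee^{\beta|g|}\le\big(e(1+2B^2)\big)^{N/2}.$$
Combine this with (4.2), (4.3) and $\bar\rho\exp(-\alpha^{1/3}|1-2\bar p|)\le\rho+o(1)$ to obtain the first claim.

**Trainable delays.** Put $r=1/(\alpha b)$. Cover the unit parameters by at most $(6D/r^2)^N$ patches
$$\{|w-w^0|\le r,\ \|d-d^0\|_\infty\le r\},\qquad|w^0|=1.$$
On a patch, put $v_i=w_i(d_i-d_i^0)$ and $\psi=\langle w^0,v\rangle$. Then $|v|\le r$. For two parameters in the patch, let $\varrho\le3r$ be the distance between $(w,v)$ and $(w',v')$ in $\mathbb R^{2N}$.

The vectors $(w_ie_i)_i$ and $(w_i'e_i)_i$ have norm at most $2\varrho$, and
$$\Big|\sum_iw_iw_i'e_i\Big|=\big|\langle w',v-v'\rangle+\langle w'-w,v'\rangle\big|\le|\psi-\psi'|+2r\varrho.$$
Taylor's formula and $1-\langle w,w'\rangle\le\varrho^2/2$ now give $\sup|Q-\Gamma|\le|\psi-\psi'|+10r\varrho$. So (4.1) holds for the process $H$ with covariance
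$$2e^{-|\psi-\psi'|}+40r^2e^{-\varrho/r}.$$
Dudley's bound gives $\mathbb E\max H\le C+Cr\sqrt N$. By Gaussian concentration,
$$e^{-\beta^2s^2/2}\,\mathbb Ee^{\beta\max H}\le e^{\beta\,\mathbb E\max H}\le C^N.$$
By (4.2) and (4.3), each patch contributes at most $C^N$ labellings in expectation. ∎

## 5. Storing Gaussian patterns

### 5.1 A second moment criterion

**Lemma 5.1.** *There is $c_1>0$ with the following property. Fix $\varepsilon>0$ and let $\alpha_2\le\alpha$. Let $\nu$ be a probability measure on unit parameters such that, for all $z'$ in its support and all $0\le x\le r_1$,*
$$\nu\{z:\Delta(z,z')\le x\}\le2^{-(\alpha_2+\varepsilon)N}\exp\big(c_1\alpha_2N\min(1,bx)\big). \tag{5.1}$$
*Take $\alpha_2N+O(1)$ patterns with arbitrary labels. With probability at least $\exp(-b^{-990}N)$, some $z$ in the support of $\nu$ has all margins at least $\kappa$.*

*Proof.* Let $\chi_\mu(z)$ be the ramp that rises from $0$ at margin $\kappa$ to $1$ at margin $2\kappa$. Its mean $p_\mu$ is at least $\frac12-C\kappa b$. The variable $Z=\int\prod_\mu(\chi_\mu/p_\mu)\,d\nu$ has mean one.

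By Lemma 3.3, $\mathbb E\chi_\mu(z)\chi_\mu(z')/p_\mu^2\le1+5b^{-1000}$ when $\Delta\ge r_1$. By Lemma 3.4, the same ratio is always at most $2\exp(C\kappa b-c_1\min(1,b\Delta))$, for a suitable $c_1$.

Split the pairs with $\Delta\le r_1$ into shells of width $1/N$. By (5.1), each shell contributes at most $C_Ke^{(C\kappa b\alpha-\varepsilon\ln2)N}$ to $\mathbb EZ^2$. Since $\kappa b\alpha=o(1)$, we get $\mathbb EZ^2\le\exp(b^{-990}N)$. Finally, $\mathbb P(Z>0)\ge1/\mathbb EZ^2$. ∎

### 5.2 Trainable delays

**Lemma 5.2.** *There is $c_2>0$ such that, if $1\le D\le e^\alpha$ and $2^\alpha\le c_2D\alpha^2b^2$, then (5.1) holds with $\alpha_2=\alpha$ and $\varepsilon=1$ for a measure supported on $\{\|w\|_\infty\le2/\sqrt N\}$.*

*Proof.* Take $d$ uniform on $[0,D]^N$. Independently, take $w$ uniform on the part of the sphere where $\frac12\le\sqrt Nw_i\le2$ for all $i$. This part has normalised measure at least $c^N$, since it contains the radial projection of $[1,2]^N$. On the support,
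$$\Delta^2\ge|w-w'|^2+\frac cN\min_{|\tau|\le D}\sum_i\min\big(1,(e_i-\tau)^2\big).$$

Let $1/(\alpha b)\le x\le r_1$. The event $|w-w'|\le x$ has probability at most $(Cx)^N$. For $t=\max(x^{-2},2\alpha)$ we have
$$\mathbb Ee^{-t\min(1,(e_i-\tau)^2)}\le\frac{\sqrt{\pi/t}}{D}+e^{-t}\le\frac{Cx}{D}.$$
Apply Chernoff's bound, with a union bound over a grid of values of $\tau$ of mesh $1/N$. This gives
$$\nu\{\Delta\le x\}\le(Cx^2/D)^Ne^{C\alpha x^2N}.$$
In this range, $(\alpha bx)^2e^{C\alpha x^2}\le C\exp(c_1\alpha\min(1,bx))$. By monotonicity in $x$, it follows that for all $x\le r_1$,
$$\nu\{\Delta\le x\}\le\Big(\frac{C}{D\alpha^2b^2}\Big)^N\exp\big(c_1\alpha N\min(1,bx)\big).\qquad∎$$

### 5.3 The sharp constant without delays

To obtain the constant, we use most of the patterns to build a measure $\nu$ that is spread over many solution cells. Lemma 5.1 then handles the remaining patterns.

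In this subsection $D=0$, $\varepsilon>0$ is fixed, and
$$2^{\alpha+3\varepsilon}\le e\sqrt{2\pi}\,\rho\alpha b. \tag{5.2}$$
Put
$$\delta=\alpha^{-3/4},\qquad r=\delta/b,\qquad L=\ln\alpha,\qquad\alpha_2=\alpha^{7/8},\qquad P_1=\lfloor(\alpha-\alpha_2)N\rfloor.$$
A unit vector $w$ *survives* if both of the following hold:

- $m_\mu(w)\ge-Lr$ for all $\mu\le P_1$;
- some unit $w'$ with $|w-w'|\le r$ has $m_\mu(w')\ge\kappa$ for all $\mu\le P_1$.

Let $V$ be the normalised surface measure of the set of survivors. Recall that a set $\{w:\Delta(w,w')\le x\}$ has measure at most $2x^{N-1}$.

**Lemma 5.3.** $\mathbb EV\ge(2^{\alpha_2+3\varepsilon-o(1)}r)^N$.

*Proof.* Fix $w$, and put $n=N-1$. We bound from below the probability that $w$ survives.

**Linearisation.** Let $t_\mu$ be the first time at which $U_\mu(w)$ is maximal. Let $g_\mu$ be the projection of $y_\mu(x_{\mu i}(t_\mu))_i$ onto $w^\perp$. It is standard Gaussian and independent of $(y_\mu,U_\mu(w))$. For $v\in w^\perp$ with $|v|\le r$, put
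$$\ell_\mu(v)=m_\mu(w)+\langle g_\mu,v\rangle,\qquad w_v=\frac{w+v}{|w+v|}.$$
Call $\mu$ *bad at $v$* if $\ell_\mu(v)\ge2\kappa$, but $m_\mu(w)<-Lr$ or $m_\mu(w_v)<\kappa$. We claim that
$$\mathbb P(\mu\text{ is bad at }v)\le C\delta^2. \tag{5.3}$$

The first alternative requires $\langle g_\mu,v\rangle>Lr$, which has probability at most $e^{-L^2/2}\le\delta^2$. For the second, put $T=U_\mu(w+v)(t_\mu)$, so that $\ell_\mu(v)=y_\mu(T-\theta)$ and $T\le M_\mu(w+v)$. Since $\theta r^2=o(\kappa)$, this alternative is impossible when $y_\mu=1$.

When $y_\mu=-1$, it implies $T\le x<M_\mu(w+v)$ for $x=\theta-2\kappa$. Because $T\le M_\mu(w+v)$ always holds, the probability of this event is exactly
$$\mathbb EF(x-|v|\xi)-F(x/|w+v|).$$
By concavity of $\ln F$, we have $F(x-t)\le F(x)e^{-tF'(x)/F(x)}$ for all real $t$. So the first term is at most $F(x)e^{Cb^2r^2}$. The second is at least $F(x)-Cb^2r^2$. This proves (5.3).

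**One vertex per cell.** Draw independent $\kappa_\mu$ uniformly from $[2\kappa,3\kappa]$, and fix a non-zero $f\in w^\perp$. For a set $S$ of $n$ patterns, let $v_S$ solve $\ell_\mu(v)=\kappa_\mu$ for $\mu\in S$. Let $E_S$ be the event that:

- $|v_S|\le r$;
- every $\mu\le P_1$ satisfies $\ell_\mu(v_S)\ge\kappa_\mu$ and is not bad at $v_S$;
- $f$ is a positive combination of the $g_\mu$, $\mu\in S$.

On $E_S$ the vector $w$ survives. Moreover, $v_S$ is the unique minimiser of $\langle f,\cdot\rangle$ on the polyhedron $\{\ell_\mu\ge\kappa_\mu\text{ for all }\mu\}$. Almost surely no $n+1$ of the hyperplanes meet, so the events $E_S$ are disjoint up to null sets.

A pattern outside $S$ is independent of $v_S$. By the symmetry of $\ell_\mu(v)$, Lemma 3.1 and (5.3), it meets its conditions with probability at least
$$p=\tfrac12-C\kappa b-C\delta^2=\tfrac12-o(1/\alpha).$$
Change variables from $(\kappa_\mu)_{\mu\in S}$ to $v_S$. Writing $g_S$ for the matrix with rows $g_\mu$, $\mu\in S$, we obtain
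$$\mathbb P(E_S)\ge p^{P_1-n}\int_{|v|\le r}\mathbb E\Big[|\det g_S|\,\mathbf 1_{\{f\in\operatorname{cone}(g_S)\}}\prod_{\mu\in S}\omega_v(g_\mu)\Big]dv,$$
where
$$\omega_v(g_\mu)=\kappa^{-1}\,\mathbb P\big(2\kappa\le\ell_\mu(v)\le3\kappa,\ \mu\text{ is not bad at }v\mid g_\mu\big).$$

**Evaluation.** The event in $\omega_v$ is determined by $y_\mu$, $U_\mu(w)$ and $U_\mu(v)$. Hence $\omega_v(g_\mu)$ depends only on $\zeta_\mu=\langle g_\mu,v\rangle/|v|$. Without the condition of not being bad, it would equal $(1+o(1))\rho b$ for $|\zeta_\mu|\le L$, by Lemma 3.1. Since $\delta^2=o(\kappa b)$, (5.3) and Markov's inequality give a symmetric set $J\subset\mathbb R$, of Gaussian measure $1-o(1)$, on which $\omega_v\ge(1-o(1))\rho b$.

Replace $\omega_v$ by this lower bound times $\mathbf 1_J(\zeta_\mu)$. Exactly one of the $2^n$ choices of signs of the rows puts $f$ in their cone, so the cone condition contributes a factor $2^{-n}$. By rotation invariance, $\mathbb E(|\det g_S|\mid\zeta)$ is proportional to $|\zeta|$. The restriction $\zeta\in J^n$ therefore costs a factor $(1-o(1))^n$.

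Finally, $|\det g_S|$ is a product of independent chi variables with $1,\dots,n$ degrees of freedom. Its mean times the volume of the ball of radius $r$ is at least $c(\sqrt{2\pi}\,r)^n/\sqrt n$. There are $\binom{P_1}{n}\ge((1-o(1))e\alpha)^N$ sets $S$. Summing over them gives
$$\mathbb EV\ge2^{-P_1}\big((1-o(1))\,e\sqrt{2\pi}\,\rho\alpha b\,r\big)^N,$$
and (5.2) concludes the proof. ∎

Each pattern multiplies $V$ by nearly $\frac12$. This is enough to show that the mean of $V$ is not produced by very rare samples.

**Lemma 5.4.** *With probability at least $\exp(-b^{-399}N)$, we have $V\ge(2^{\alpha_2+2\varepsilon}r)^N$.*

*Proof.* Put $V_0=(3r_1)^N$ and $\hat V=\max(V,V_0)$. Fix $\mu$ and condition on all other patterns and labels. Let $V'\ge V$ be the measure of the survivors when pattern $\mu$ is omitted.

Suppose first that $V'>V_0$. Let $\nu'$ be the uniform measure on these survivors, and select measurably a nearby solution $w'$ for each survivor $w$. Then
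$$\nu'\{m_\mu(w)\ge-Lr,\ m_\mu(w')\ge\kappa\}\le V/V'\le\nu'\{m_\mu(w)\ge-Lr\}.$$
Bound the indicators from below on the left, and from above on the right, by ramps of width $\kappa$.

For either value of $y_\mu$, both resulting integrals have mean $\frac12+O(L\delta)$. Indeed, evaluating at the time of the maximum gives $M(w')\ge\langle w,w'\rangle M(w)-r|\xi|$, and hence
$$\mathbb P\big(M(w)\ge\theta>M(w')\big)\le\mathbb P\big(\theta\le M(w)\le\theta+2Lr\big)+2e^{-L^2/2}\le CL\delta.$$
By Lemma 3.3, both integrals have variance at most
$$b^{-1000}+(\nu'\otimes\nu')\{\Delta\le r_1+2r\}\le b^{-1000}+2(2r_1)^{N-1}/V_0\le2b^{-1000}.$$
Thus $|V/V'-\frac12|\le CL\delta$, except with probability $b^{-900}$.

It follows that $R=\hat V/\max(V',V_0)\le1$ is within $CL\delta$ of a constant in $[\frac12,1]$, except with probability $b^{-900}$. This also holds when $V'\le V_0$, since then $R=1$.

Let $s_0=b^{-400}$ and $s\in[s_0,1]$. Conditionally, we have $\operatorname{Var}R^s\le Cs^2L^2\delta^2$ and $\mathbb ER^s\ge\frac14$. The inequality $\operatorname{Ent}Y\le\operatorname{Var}Y/\mathbb EY$ and the tensorisation of entropy now give
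$$\frac{d}{ds}\Big(\frac1s\ln\mathbb E\hat V^s\Big)=\frac{\operatorname{Ent}\hat V^s}{s^2\,\mathbb E\hat V^s}\le CL^2\delta^2P_1=o(1)N.$$
Integrating from $s_0$ to $1$ and using Lemma 5.3, we get $\mathbb E\hat V^{s_0}\ge V_1^{s_0}$, where $V_1=(2^{\alpha_2+5\varepsilon/2}r)^N$. Since $\hat V\le1$,
$$\mathbb P\big(\hat V\ge2^{-1/s_0}V_1\big)\ge\tfrac12V_1^{s_0}\ge\exp(-b^{-399}N).$$
On this event $\hat V\ge(2^{\alpha_2+2\varepsilon}r)^N$. This exceeds $V_0$ because $r_1/r\le\alpha^2$, so $V=\hat V$. ∎

**Proposition 5.5.** *Assume either $D=0$ and (5.2), or the hypotheses of Lemma 5.2. There is a deterministic labelling $y^*$, with at least $(\alpha/2-1/\alpha)N$ labels of each sign, for which the following holds with probability at least $\exp(-b^{-300}N)$: some unit parameter with $\|w\|_\infty\le N^{-1/5}$ has all margins at least $\kappa$.*

*Proof.* With delays, combine Lemmas 5.1 and 5.2.

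Let $D=0$. On the event of Lemma 5.4, let $\nu$ be the image of the uniform measure on the survivors under a selection $w\mapsto w'$. Then
$$\nu\{\Delta\le x\}\le2(r+x)^{N-1}/V\le2^{-(\alpha_2+\varepsilon)N}(1+x/r)^N.$$
This implies (5.1), because $\alpha_2\delta\to\infty$ and $r_1/r\le\alpha^2$. Lemma 5.1, applied to the remaining patterns, gives a solution with overall probability at least $\exp(-b^{-398}N)$.

An independent uniform rotation of the synapses preserves the law of the inputs and makes the solution uniform on the sphere. So the bound on $\|w\|_\infty$ costs at most a factor $2$. The labellings that violate the balance condition have total probability at most $2e^{-N/\alpha^3}$, which is negligible in comparison. Averaging over the others yields $y^*$. ∎

### 5.4 Correcting with spare synapses

We now raise this probability by concentration, in the manner of Frieze [Fr]. The remaining errors are removed by a multi-stage scheme of the kind introduced by Kim and Roche [KR]. Put $\gamma=\alpha^{-2}$. Spare synapses have zero delay.

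**Lemma 5.6.** *Let the inputs be Gaussian or Poisson. Fix labels, continuous functions $f_\mu$, and $\kappa'\in[\kappa/8,\kappa]$. Put*
$$A=\frac1N\sum_\mu\big(2\kappa'-y_\mu(\max f_\mu-\theta)\big)_+^2.$$
*With probability at least $1-RA-C_KN^{-1/5}$, there are weights $v$ on $\lfloor\gamma N\rfloor$ new synapses with $|v|\le\frac12$ and $\|v\|_\infty\le N^{-1/5}$ such that*
$$y_\mu\big(\max(f_\mu+U_\mu(v))-\theta\big)\ge\kappa'\qquad\text{for all }\mu.$$
*Here $R\ge1$ does not depend on $N$, and $R\le K^4$ for Gaussian inputs.*

*Proof.* We may assume $0<A\le1$. Put $\eta_{\mu i}=W_{\mu i}([-1,K])/\int_0^1u$. Then $\mathbb E\,\eta_{\mu i}x_{\mu i}(t)\ge1$ on $[0,K]$.

Given deficits $a_\mu\ge0$ and $n$ unused synapses, set $v_i=n^{-1}\sum_\mu y_\mu a_\mu\eta_{\mu i}$. Adding the mean of $U_\mu(v)$ raises margin $\mu$ by at least $a_\mu$. The fluctuation $Z_\mu=U_\mu(v)-\mathbb EU_\mu(v)$ is a sum of $n$ independent centred terms. The Marcinkiewicz–Zygmund inequality gives $\|v_i\|_{L^8}\le C\|\eta\|_{L^8}|a|/n$. By Cauchy–Schwarz and (2.1),
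$$\mathbb E\|Z_\mu\|^4\le R_1|a|^4/n^2,$$
where $R_1$ does not depend on $N$, and $R_1=CK^3$ in the Gaussian case.

Perform this step for $j=0,\dots,J-1$, where $J=\lfloor\frac12\log_2N\rfloor$. Step $j$ uses $n_j=\lfloor2^{-j-1}\gamma N\rfloor$ synapses, and its deficits are measured against the target margin $(1+2^{-j})\kappa'$. Let $A_j=|a|^2/N$ for these deficits, so that $A_0=A$. The next deficits are at most
$$\big(\|Z_\mu\|-2^{-j-1}\kappa'\big)_+\le2^{j+1}\|Z_\mu\|^2/\kappa'.$$
Hence
$$\mathbb E(A_{j+1}\mid\text{past})\le R_2\,16^jA_j^2,\qquad R_2=C\alpha R_1/(\gamma\kappa')^2.$$

Abort if ever $A_j>256^{-j}A$. By Markov's inequality, this has probability at most $300R_2A$. Otherwise every final deficit is at most $\sqrt{NA_J}\le16N^{-3/2}\le2^{-J}\kappa'$, so all margins are at least $\kappa'$.

Summing over the steps performed gives $\mathbb E|v|^2\le CKA/\gamma$ and $\mathbb E\sum v_i^4\le C_K/N$. Markov's inequality yields the two norm bounds. ∎

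**Proposition 5.7.** *In the setting of Proposition 5.5, use the labels $y^*$ and $N+2\lfloor\gamma N\rfloor$ Gaussian synapses. With probability at least $\frac12$, some parameter with $|w|\le2$ and $\|w\|_\infty\le N^{-1/5}$ has all margins at least $\kappa/4$.*

*Proof.* By Gaussian isoperimetry, with high probability a Cameron–Martin shift of norm at most $2b^{-150}\sqrt N$ moves the first $N$ inputs into the event of Proposition 5.5. Let $z$ be a solution for the shifted inputs. By Cauchy–Schwarz, there are $f_\mu\in L^2(\mathbb R)$ with
$$|f|^2:=\sum_\mu\|f_\mu\|_2^2\le4b^{-300}N$$
such that the functions $U_\mu(z)+u*f_\mu$ have margins at least $\kappa$. We may assume $f\ne0$.

On $n=\lfloor\gamma N\rfloor$ new synapses, put $v_i=n^{-1}\sum_\mu\int f_\mu\,dW_{\mu i}$. These weights are independent $\mathcal N(0,|f|^2/n^2)$ variables. So $|v|\le b^{-100}$ and $\|v\|_\infty\le N^{-1/5}$ with high probability.

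Decompose each $(W_{\mu i})_\mu$ along $f$ and orthogonally to it. On an enlarged probability space, this gives
$$U_\mu(v)=(1+\epsilon_N)\,u*f_\mu+|v|G_\mu,\qquad 1+\epsilon_N=\frac{n|v|^2}{|f|^2}-\frac{|v|}{|f|}\xi',$$
where the $G_\mu$ are independent copies of $G$ and $\xi'$ is standard normal. In particular $\epsilon_N\to0$ in probability.

The deficit of pattern $\mu$ against the margin $\kappa/2$ is therefore at most
$$|\epsilon_N|\,\|f_\mu\|_2+\big(b^{-100}\|G_\mu\|-\kappa/2\big)_+.$$
By (2.2), the last term has second moment at most $K^{-10}$. By the law of large numbers, Lemma 5.6 applies with $\kappa'=\kappa/4$ and, with high probability, $A\le K^{-9}$. ∎

## 6. Capacity for Poisson inputs

### 6.1 Comparison with Gaussian inputs

In this subsection the inputs are of either type, and $P\le b^2N$.

**Lemma 6.1.** *There is a random variable $\Lambda$ with $\mathbb E\Lambda^2\le C_KN$ such that, for all parameters,*
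$$\Big(\sum_\mu\|U_\mu(z)-U_\mu(z')\|^2\Big)^{1/2}\le\Lambda\big(|w-w'|+|w|\,\|d-d'\|_\infty^{1/2}\big).$$

*Proof.* Multiply $x_{\mu i}$ by a smooth compactly supported function equal to one on $[-D,K]$. Expand the product in a Fourier series with frequencies $k\omega_0$. Two integrations by parts show that the $k$-th coefficient is $\int f_k\,dW_{\mu i}$ with $|f_k(s)|\le C_Ke^{-c|s|}/(1+k^2)$. Its $L^4$ norm is therefore at most $C_K/(1+k^2)$.

Let $X_k$ be the $P\times N$ matrix of these coefficients. By Seginer's theorem [Se], the expected squared operator norm of a matrix with i.i.d. centred entries is at most a constant times the expected largest squared norm of a row or column. Bounding the latter by means and variances gives $\mathbb E\|X_k\|_{\rm op}^2\le C_KN/(1+k^2)^2$.

A delay multiplies the $k$-th coefficient by $e^{-\mathrm ik\omega_0d_i}$, and $|e^{\mathrm ix}-1|\le\sqrt{2|x|}$. So we may take $\Lambda=C_K\sum_k(1+|k|)^{1/2}\|X_k\|_{\rm op}$. ∎

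The next lemma is a Lindeberg replacement argument. Related results for empirical risk minimisation appear in [MoS].

**Lemma 6.2.** *Let $h_\mu:C[0,K]\to[0,\infty)$ be $1$-Lipschitz, with $h_\mu(0)\le2b$. Let $\mathcal Z$ be a non-empty compact set of parameters with $|w|\le2$ and $\|w\|_\infty\le\eta$. Put*
$$\mathcal E=\min_{z\in\mathcal Z}\sum_\mu h_\mu(U_\mu(z))^2.$$
*Then $\operatorname{Var}\mathcal E\le C_KN$. For every $\epsilon>0$ and $\eta\le\eta_0(\epsilon,K,D,\lambda)$, the Gaussian and Poisson means of $\mathcal E$ differ by at most $\epsilon N$.*

*Proof.* By (2.1), $\mathbb Eh_\mu(U_\mu(z))^4\le C_K$ for each fixed $z$. Adding pattern $\mu$ raises the minimum by at most its loss at a minimiser for the other patterns. The Efron–Stein inequality gives the variance bound.

By Lemma 6.1, we may replace $\mathcal Z$ by a subset of at most $e^{C_{K,\epsilon}N}$ points, changing each mean by at most $\epsilon N/8$. At the same cost, for a large constant $\beta$, we may replace the minimum by
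$$-\beta^{-1}\ln\sum_z\exp\Big(-\beta\sum_\mu h_\mu(U_\mu(z))^2\Big).$$

Now change the patterns from Gaussian to Poisson one at a time. Each step changes the mean by $\beta^{-1}$ times the change in $-\mathbb E\ln Y$, where $Y=\langle e^{-\beta h_\mu^2}\rangle$ and $\langle\cdot\rangle$ is an average over $z$ that is independent of pattern $\mu$. It suffices to show that this change tends to zero with $\eta$, uniformly.

Jensen's inequality gives $0\le-\ln Y\le\beta\langle h_\mu^2\rangle$, which is bounded in $L^2$. We may therefore truncate $-\ln Y$, and then approximate it by a polynomial in $Y\in[0,1]$. The moment $\mathbb EY^k$ is an average of expectations of a bounded Lipschitz function of $k$ potentials.

Since $\mathbb E\int_0^KU_\mu(z)'^2\le4K$, these potentials can be replaced by their linear interpolations on a fixed fine grid, with uniformly small error. Their values on the grid are sums of independent vectors. These have the same covariances in both models, and their third moments sum to $O(\eta)$. Lindeberg's theorem concludes the proof. ∎

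### 6.2 Main result

**Theorem 6.3.** *Let the rate $\lambda>0$ be arbitrary, possibly depending on $K$. As $K\to\infty$, the following hold.*

1. *Uniformly for $1\le D\le K$,*
$$\alpha_\pm=\log_2(D\ln K)+2\log_2\ln(D\ln K)+O(1).$$
2. *For $D=0$,*
$$\alpha_\pm=\log_2\Big(\frac{e\sqrt\pi}{2}\sqrt{\ln K}\,\ln\ln K\Big)+o(1).$$

*Proof.* Let $\alpha_*$ be the stated expression without its error term. For $\alpha$ at bounded distance from $\alpha_*$, we have $D\alpha^2b^2\asymp2^{\alpha_*}$ in case 1, and $e\sqrt{2\pi}\rho\alpha b=(1+o(1))2^{\alpha_*}$ in case 2. Let $t$ be a large constant in case 1, and an arbitrarily small positive constant in case 2.

**Lower bound.** Take $\alpha=\alpha_*-t$, so that Proposition 5.7 applies. Use Lemma 6.2 on the set of parameters in that proposition, with
$$h_\mu(f)=\big(\kappa/4-y_\mu^*(\max f-\theta)\big)_+.$$
For Gaussian inputs, $\mathcal E=0$ with probability at least $\frac12$. The variance bound then gives $\mathbb E\mathcal E\le C_K\sqrt N$. Hence, for Poisson inputs, $\mathcal E/N\to0$ in probability.

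Apply Lemma 5.6 with $\kappa'=\kappa/8$. It shows that $N+3\lfloor\gamma N\rfloor$ Poisson synapses store $y^*$ with high probability. A random labelling of $\lfloor(\alpha-3/\alpha)N\rfloor$ patterns is, with high probability, part of a permutation of $y^*$. Since the patterns are exchangeable,
$$\alpha_-\ge\frac{\alpha-3/\alpha}{1+3\gamma}=\alpha_*-t-o(1).$$

**Upper bound for spread weights.** Take $\alpha=\alpha_*+t$, fix backgrounds, and put
$$h_\mu(f)=\min\big(\kappa,(-y_\mu\max(a_\mu+f))_+\big).$$
Consider Gaussian inputs first. Suppose that $|\sum y_\mu|\le N/2$ and that some unit parameter has $h_\mu=\kappa$ for at most $N/\alpha$ patterns. Flipping those labels produces an admissible labelling. By Proposition 4.1, this event has probability at most $2^{-P}\Xi^N(e\alpha^2)^{N/\alpha}$, which tends to zero.

Thus $\mathbb E\mathcal E\ge\kappa^2N/(2\alpha)$ for every set of unit parameters on at most $N$ synapses. By Lemma 6.2, there is $\eta>0$ such that the Poisson mean is at least $\kappa^2N/(4\alpha)$ for the unit parameters with $\|w\|_\infty\le\eta$. Each labelled pattern changes $\mathcal E$ by at most $\kappa^2$. McDiarmid's inequality therefore gives, for Poisson inputs,
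$$\mathbb P(\mathcal E\le1)\le e^{-c_KN}. \tag{6.1}$$
This holds uniformly in the backgrounds, and also when a bounded number of synapses is removed.

**Upper bound for general weights.** We separate spread and nearly sparse vectors, as in [RV]. Fix a large $A$. We work on the event that $\Lambda\le A\sqrt N$ and that both labels occur.

If the sample is stored, we may normalise $|w|=1$, and then $|\vartheta|\le\Lambda$. Let $\zeta\in(0,1)$ be a small constant, chosen below. Put $I=\emptyset$ if $\|w\|_\infty\le\eta$, and $I=\{i:|w_i|>\eta\zeta\}$ otherwise. Then $|I|\le(\eta\zeta)^{-2}$.

*Case $|w_{I^c}|\ge\zeta$.* Divide $w$ and $\vartheta$ by $|w_{I^c}|$. The weights outside $I$ become a unit vector with entries at most $\eta$ in modulus. Round the threshold, and the weights and delays in $I$, to multiples of $N^{-2}$. By Lemma 6.1, this moves the vector $(M_\mu-\vartheta)_\mu$ by less than one.

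Hence $\mathcal E\le1$ on the synapses outside $I$, for the rounded backgrounds
$$a_\mu=\sum_{i\in I}w_ix_{\mu i}(\cdot-d_i)-\vartheta.$$
There are polynomially many choices of $I$ and of the rounded values. For each of them, condition on the inputs in $I$ and apply (6.1). This case has vanishing probability.

*Case $|w_{I^c}|<\zeta$.* Delete the weights outside $I$ and round as before. This moves $(M_\mu-\vartheta)_\mu$ by at most $2\zeta A\sqrt N$. The result belongs to a deterministic family of polynomial size, each member of which has a weight of modulus at least $\eta/2$.

Fix a member of this family. One spike at that synapse during $[-D-2,-D-1]$ moves the potential in the same direction on all of $[0,K]$, by at least $2c'$, where
$$c'=\tfrac14\eta\lambda^{-1/2}\min_{[1,K+D+2]}u>0.$$
Given all other spikes, the inequality $|M_\mu-\vartheta|\ge c'$ thus holds either when this interval contains no spike or whenever it contains exactly one. Put $p=\frac14\min(1,\lambda)e^{-\lambda}$. Since the label is independent,
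$$\mathbb P\big(y_\mu(M_\mu-\vartheta)\le-c'\big)\ge2p.$$
By Hoeffding's inequality, with high probability every member of the family has at least $pP$ such patterns. Storage then requires $c'\sqrt{pP}\le2\zeta A\sqrt N$. Neither $c'$ nor $p$ depends on $\zeta$, so this is false for small $\zeta$.

We conclude that $\limsup_N\mathbb P(\text{stored})\le C_K/A^2$. Letting $A\to\infty$ gives $\alpha_+\le\alpha_*+t$. Since $\alpha_-\le\alpha_+$, both claims follow. ∎

**Remark 6.4.** The theorem does not assert that $\alpha_-=\alpha_+$ at a fixed $K$, and it gives no efficient training algorithm. The additive constant in the presence of delays remains open.

## References

[BBNR] W. Bartolomaeus, Y. Boutaib, S. Nestler, H. Rauhut. Path classification by stochastic linear recurrent neural networks. arXiv:2108.03090, 2021.

[BBZ] C. Baldassi, A. Braunstein, R. Zecchina. Theory and learning protocols for the material tempotron model. *J. Stat. Mech.*, P12013, 2013.

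[BLM] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[CCK] V. Chernozhukov, D. Chetverikov, K. Kato. Comparison and anti-concentration bounds for maxima of Gaussian random vectors. *Probab. Theory Related Fields* 162, 2015.

[Co] T. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Trans. Electron. Comput.* 14, 1965.

[Fr] A. Frieze. On the independence number of random graphs. *Discrete Math.* 81, 1990.

[Ga] E. Gardner. The space of interactions in neural network models. *J. Phys. A* 21, 1988.

[Go] Y. Gordon. Some inequalities for Gaussian processes and applications. *Israel J. Math.* 50, 1985.

[GS] R. Gütig, H. Sompolinsky. The tempotron: a neuron that learns spike timing-based decisions. *Nat. Neurosci.* 9, 2006.

[HKM] I. Hammouamri, I. Khalfaoui-Hassani, T. Masquelier. Learning delays in spiking neural networks using dilated convolutions with learnable spacings. *ICLR*, 2024.

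[KO] G. Kindler, R. O'Donnell. Gaussian noise sensitivity and Fourier tails. *CCC*, 2012.

[KR] J. H. Kim, J. Roche. Covering cubes by random half cubes, with applications to binary neural networks. *J. Comput. System Sci.* 56, 1998.

[LLR] M. Leadbetter, G. Lindgren, H. Rootzén. *Extremes and Related Properties of Random Sequences and Processes*. Springer, 1983.

[LT] M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[MoS] A. Montanari, B. Saeed. Universality of empirical risk minimization. *COLT*, 2022.

[MS] W. Maass, M. Schmitt. On the complexity of learning for spiking neurons with temporal coding. *Inform. and Comput.* 153, 1999.

[Na] F. Nazarov. On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. *Geometric Aspects of Functional Analysis*, 2003.

[RMS] R. Rubin, R. Monasson, H. Sompolinsky. Theory of spike timing-based neural classifiers. *Phys. Rev. Lett.* 105, 218102, 2010.

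[RV] M. Rudelson, R. Vershynin. The Littlewood–Offord problem and invertibility of random matrices. *Adv. Math.* 218, 2008.

[Se] Y. Seginer. The expected norm of random matrices. *Combin. Probab. Comput.* 9, 2000.

[St] M. Stojnic. Negative spherical perceptron. arXiv:1306.3980, 2013.
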